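# A Nearly Linear Lower Bound for Following the Centers of the von Neumann Growth Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye's algorithm approximates the growth factor of a von Neumann model with $m$ goods, $n$ processes and data length $L$ to within $2^{-t}$ in $O(N(L+\min(m,n)t))$ iterations, where $N=m+n$. In linear programming the leading factor is $\sqrt N$. We show that here $N$ cannot be replaced by $N^{1-c}$, for any $c>0$, by a method whose steps are arcs of bounded degree along which the potential stays within a constant of the max-potential. For large $N$ and $10\le t\le N^{O(1)}$, we construct models with inputs in $[1/2,3/2]$ and outputs in $[0,2]$ on which every such method needs $N^{1-o(1)}t$ steps, while $O(Nt)$ steps suffice. If the inputs are within $\eta\le1/2$ of $1$, with the same ranges for the outputs and for $t$, the worst-case length of the path of centers is $(\sqrt N+\eta N)t$, up to a factor $N^{o(1)}$.

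**Key words:** von Neumann growth model, fractional programming, analytic center, iteration lower bound, nonnegative factorization

## 1 Introduction

A von Neumann model consists of two nonnegative $m\times n$ matrices, the input matrix $A=\{a_{ij}\}$ and the output matrix $B=\{b_{ij}\}$. Rows are goods and columns are processes. With $e$ denoting the all-ones vector, the intensities that sustain growth at rate $\gamma$ form the level set

$$\Gamma(\gamma):=\{y\in R^n:\ e^Ty=1,\quad y\ge0,\quad s:=(B-\gamma A)y\ge0\}.$$

The growth factor $\gamma^*$ is the largest $\gamma$ for which this set is nonempty. We write $N=m+n$.

Ye [17] computes $\gamma^*$ to within $2^{-t}$ by following the analytic center of $\Gamma(\gamma)$ as $\gamma$ increases from $0$. For data of binary length $L$, his bound is

$$O(N(L+\min(m,n)t)) \tag{1}$$

iterations. The methods of Nesterov and Nemirovskii [12] and Nemirovski [10, 11] for more general fractional problems likewise have bounds that grow linearly with the barrier parameter. For linear programs, following the centers costs only a factor $\sqrt N$ (Renegar [14]). We ask whether a sharper analysis, longer steps or higher-order predictors could recover the square root along Ye's path.

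The closest lower bounds concern linear programming. Todd and Ye [15] showed that certain long-step methods need order $N^{1/3}$ iterations to reduce the gap by a constant factor. Deza et al. [4, 5] approached the square root with redundant Klee–Minty cubes. Mut and Terlaky [9] obtained $N^{1/2-c}$ predictor-corrector iterations for a constant reduction of the barrier parameter. The bounds of Allamigeon et al. [1, 2] are exponential in the dimension, but use data of exponential length. All these examples obey the square-root upper bound, so they cannot answer our question. We know of no earlier lower bound with an exponent above $1/2$ per bit of accuracy for the path of centers of a fractional program.

We show that the answer is no, even for well-scaled data. For $0\le\eta\le1/2$, let $\mathcal M(\eta)$ be the class of models such that

$$|a_{ij}-1|\le\eta,\qquad 0\le b_{ij}\le2,\qquad B\text{ has no zero row}.$$

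Since $A>0$, these models satisfy all the assumptions of [17]. Their growth factors are at most $4$. For $\eta=0$ the problem is the linear program of solving the matrix game $B$.

For large $N$ and $10\le t\le N^{O(1)}$, we construct a model in $\mathcal M(1/2)$ in which two processes take turns carrying more than two thirds of the intensity of the center. They exchange roles $N^{1-o(1)}t$ times before $\gamma$ reaches $\gamma^*-2^{-t}$ (Theorem 6). In the same range of $t$, this has three consequences.

- If the potential may fall $D$ below the max-potential, where $1\le D\le N^{1-c}$ for a fixed $c>0$, the worst-case number of line segments over $\mathcal M(1/2)$ is $Nt/D$, up to a factor $N^{o(1)}$.
- For constant $D$, the bound (1) itself is attained up to a factor $N^{o(1)}$, by models with $m=N^{o(1)}$ and $t=N$.
- The worst-case length of the path over $\mathcal M(\eta)$, in the metric of the barrier, is $(\sqrt N+\eta N)t$, up to a factor $N^{o(1)}$. Thus the square-root law breaks down near $\eta=N^{-1/2}$.

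The example has a core of size $N^{o(1)}$. This is a parametric matrix game whose nearly optimal strategies switch very often. The remaining goods and processes force every central point to be nearly optimal for the core.

Several ingredients come from earlier work. Repeated inequalities are used to push a center in [4, 14]. The passage from a nonnegative factorization to a small linear system is due to Yannakakis [16]. Our factorization is in the spirit of the logarithmic-size constructions of Ben-Tal and Nemirovski [3] and Hrubeš [7]. Grouping bits into blocks to keep the weights of a comparison small is familiar from decision lists (Klivans and Servedio [8]).

## 2 Central Points of a Level Set

All models from now on belong to $\mathcal M(\eta)$, and logarithms are natural. For $0\le\gamma<\gamma^*$, the set $\Gamma(\gamma)$ contains points with $y>0$ and $s>0$. As in [17], the potential and the max-potential are

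$$\phi(\gamma,y)=\sum_{i=1}^m\log s_i+\sum_{j=1}^n\log y_j,\qquad P(\gamma)=\max_{y\in\Gamma(\gamma)}\phi(\gamma,y).$$

The maximizer $y^a(\gamma)$ is the analytic center. At the center, $x_i=1/s_i$ and $z_j=1/y_j$ satisfy

$$(B-\gamma A)^Tx+z=Ne,\qquad (x,z)\ge0. \tag{2}$$

The center is smooth in $\gamma$ by the implicit function theorem, and

$$P'(\gamma)=-x^TAy^a(\gamma)<0. \tag{3}$$

Let $D\ge1$. We call $y\in\Gamma(\gamma)$ *$D$-central at level $\gamma$* if at least one of the following holds.

**(C1)** $\phi(\gamma,y)\ge P(\gamma)-D$.

**(C2)** Some solution $(x,z)$ of (2) has $x_is_i\le D$ and $z_jy_j\le D$ for all $i$ and $j$.

**(C3)** $m\le n$, and $y+(y-y')/(n+D)\in\Gamma(\gamma)$ for every $y'\in\Gamma(\gamma)$.

Condition (C2) covers the $\ell_2$ and two-sided $\ell_\infty$ primal-dual neighborhoods. It also covers every weighted analytic center whose weights are at most $D$ times their mean, even if the weights depend on the data and on $\gamma$. When $m\le n$, condition (C3) covers the centroid of $\Gamma(\gamma)$ and the center of its largest inscribed ellipsoid. Indeed, both satisfy it with $n-1$ in place of $n+D$ (see Grünbaum [6]).

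Fix an integer $t\ge1$ with $\bar\gamma:=\gamma^*-2^{-t}>0$. A *$D$-central trajectory* is a continuous curve $(\gamma(\tau),y(\tau))$ that starts at level $0$, reaches level $\bar\gamma$, and has $y(\tau)$ $D$-central at level $\gamma(\tau)$ throughout. The level need not be monotone.

Ye's Algorithm 2 traces such a curve. Each iteration raises $\gamma$ with $y$ fixed and then takes a Newton step with $\gamma$ fixed. During the first move and after the second, the vector of complementarity products is within Euclidean distance $1/3$ of $e$, which implies $\phi\ge P-1/12$. Each iteration lowers $\phi$ by at least an absolute constant. These facts are Lemmas 8 and 9 and Theorem 10 of [17]. Since $\phi$ is concave in $y$, the trajectory is $1$-central, with two segments per iteration.

We first record the upper bounds that the example will match.

**Lemma 1.** *We have $P(0)-P(\bar\gamma)\le N\log(12\cdot2^t)$.*

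**Proof.** Put $\epsilon=2^{-t}$ and $\mu=\epsilon/(\epsilon+3\bar\gamma)\ge\epsilon/12$. Take $y^*\in\Gamma(\gamma^*)$ and let $y=(1-\mu)y^*+\mu y^a(0)$. The entries of $A$ lie in $[1/2,3/2]$, so

$$(B-\bar\gamma A)y\ge\tfrac12(1-\mu)\epsilon e+\mu By^a(0)-\tfrac32\mu\bar\gamma e=\mu By^a(0).$$

Also $y\ge\mu y^a(0)$. Hence $P(\bar\gamma)\ge P(0)+N\log\mu$. $\square$

Thus, on these models, Ye's algorithm passes from its initial approximate center to level $\bar\gamma$ in $O(Nt)$ iterations.

**Proposition 2.** *For every $D\ge1$, there is a trajectory satisfying (C1) that consists of $O(1+Nt/D)$ line segments.*

**Proof.** By Lemma 1, we can divide $[0,\bar\gamma]$ into $O(1+Nt/D)$ intervals $[\gamma',\gamma'']$ with $P(\gamma')-P(\gamma'')\le D$. For each interval, move from $y^a(\gamma')$ to $y^a(\gamma'')$ at level $\gamma'$, and then raise the level to $\gamma''$. Along both segments, $\phi\ge P(\gamma'')$ and $P\le P(\gamma')$. $\square$

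## 3 Technical Results

This section constructs the core. Fix an even integer $q\ge2$, an integer $d\ge1$ and a real number $0<h\le1$. Let $M=q^d$ and $J=\{0,\dots,M-1\}$. Write each $j\in J$ in base $q$ as $j=\sum_{k=1}^dj_kq^{k-1}$. Define

$$\theta_k(j)=h\sum_{l=1}^k(2q)^{l-1}j_l\quad(0\le k\le d),\qquad \epsilon_j=\tfrac1{16}\exp(-2\theta_d(j)),\qquad \gamma_j=1-\epsilon_j.$$

Summing the geometric series gives

$$0\le\theta_k(j)\le\tfrac h2(2q)^k. \tag{4}$$

Hence the highest digit in which two indices differ determines the order of their values of $\theta_d$. It follows that $0<\gamma_0<\dots<\gamma_{M-1}<1$.

For $i,j\in J$, let $\chi(i,j)$ be $1$ if $i-j$ is odd and $0$ otherwise, and let

$$H(i,j)=\sum_{k=1}^d3^{k-1}\operatorname{sgn}(j_k-i_k).$$

Then $H(i,j)$ has the sign of $j-i$, and $|H|\le3^d/2$. In particular, $(\epsilon_i-\epsilon_j)H(i,j)\ge0$. The next lemma certifies this inequality with few terms, and with a margin when the parities differ.

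**Lemma 3.** *There are functions $f_\nu:J\to[0,1]$ and numbers $0\le p_{i\nu}\le3^d/32$, for $1\le\nu\le2d^2q^2$ and $i\in J$, such that for all $i,j\in J$,*

$$(\epsilon_i-\epsilon_j)H(i,j)=\frac{2h}3\,\epsilon_i\,\chi(i,j)+\sum_\nu p_{i\nu}f_\nu(j). \tag{5}$$

**Proof.** For $1\le l\le k\le d$, a *$(k,l)$-cell* is a subset of $J$ obtained by prescribing $j_k$ and $j_l$. For each such cell, consider the nonnegative functions on $J$ that vanish off the cell and agree on it with a linear combination of $\exp(\theta_{k-1})$ and $\exp(-\theta_{k-1})$. They form a pointed polyhedral cone of dimension at most two, which has at most two generators.

Let $\mathcal C$ be the sum of all these cones. It has at most $2d^2q^2$ generators. Write $F\succeq G$ when $F-G\in\mathcal C$.

Now fix $i$, noting that $\mathcal C$ does not depend on it. Regard $H$, $\chi$ and

$$\sigma_k=\operatorname{sgn}(j_k-i_k),\qquad \Delta_k=\theta_k(j)-\theta_k(i),\qquad T_k=\sigma_k\sinh\Delta_k$$

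as functions of $j$. We claim that

$$T_k\succeq0,\qquad T_1\succeq h\chi, \tag{6}$$

$$\sigma_l(\sinh\Delta_k-\sinh\Delta_{k-1})\succeq-2T_k\qquad(l<k), \tag{7}$$

$$2T_k\succeq\chi(\exp\Delta_k-\exp\Delta_{k-1}). \tag{8}$$

First we check these pointwise. If $\sigma_k=0$, then $\Delta_k=\Delta_{k-1}$ and $T_k=0$. If $\sigma_k\ne0$, then (4) gives

$$\sigma_k\Delta_k\ge h(2q)^{k-1}-|\Delta_{k-1}|\ge|\Delta_{k-1}|.$$

In that case $T_k=\sinh|\Delta_k|$, and both $\Delta_k$ and $\Delta_{k-1}$ lie in $[-|\Delta_k|,|\Delta_k|]$. Over this interval, each of $\sinh$ and $\exp$ varies by exactly $2T_k$. Finally, $q$ is even, so $\chi=1$ implies $j_1\ne i_1$ and $T_1\ge\sinh h\ge h$.

On a $(k,l)$-cell, $\sigma_k$ and $\sigma_l$ are constant, and $\Delta_k$ and $\Delta_{k-1}$ differ from $\theta_{k-1}$ by constants. On a $(k,1)$-cell, $\chi$ is constant as well. On a $(1,1)$-cell, $T_1-h\chi$ is constant, and $\theta_0=0$. So in each of (6)–(8) the difference of the two sides has the required form on every cell of a partition of $J$. This proves the claim.

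Telescoping and using (7), we obtain

$$\begin{aligned}
H\sinh\Delta_d&=\sum_l3^{l-1}\Big(T_l+\sum_{k>l}\sigma_l(\sinh\Delta_k-\sinh\Delta_{k-1})\Big)\\
&\succeq\sum_k\Big(3^{k-1}-2\sum_{l<k}3^{l-1}\Big)T_k=\sum_kT_k.
\end{aligned}$$

By (6), (8) and $h\le1$,

$$\frac3h\sum_kT_k\succeq\frac{T_1}h+2\sum_kT_k\succeq\chi+\sum_k\chi(\exp\Delta_k-\exp\Delta_{k-1})=\chi\exp\Delta_d.$$

Therefore $H\sinh\Delta_d-\frac h3\chi\exp\Delta_d\in\mathcal C$.

Multiply this function by $2\sqrt{\epsilon_i\epsilon_j}$ and use $\exp\Delta_d=\sqrt{\epsilon_i/\epsilon_j}$. This gives (5), where the $f_\nu$ are the nonzero generators of $\mathcal C$, multiplied by $\sqrt{\epsilon_j}$ and scaled to have maximum $1$. The left side of (5) is at most $3^d/32$, so evaluating at a maximizer of $f_\nu$ bounds $p_{i\nu}$. If there are fewer than $2d^2q^2$ generators, add zero terms. $\square$

We now turn (5) into a model. Let $K=2d^2q^2+2dq+3$, and let $[\,\cdot\,]$ denote an indicator. For $j\in J$, define a point $v^j$ of the unit simplex of $R^K$ as follows.

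- The first two coordinates are $\frac34[j\text{ odd}]$ and $\frac34[j\text{ even}]$.
- The next $K-3$ coordinates are $1/(4K)$ times the numbers $f_\nu(j)$, $[j_k=a]$ and $\epsilon_j[j_k=a]$, for all $\nu$, $1\le k\le d$ and $0\le a<q$.
- The last coordinate makes the sum equal to $1$.

Let $g_{ka}\in R^K$ have the entry $\operatorname{sgn}(a'-a)$ at the coordinate of $[j_k=a']$, for each digit $a'$, and zeros elsewhere. Define $\bar g_{ka}$ in the same way on the coordinates of $\epsilon_j[j_k=a']$. Then

$$4Kg_{ka}^Tv^j=\operatorname{sgn}(j_k-a),\qquad 4K\bar g_{ka}^Tv^j=\epsilon_j\operatorname{sgn}(j_k-a). \tag{9}$$

Let $V$ be the linear span of the $v^j$. Its orthogonal complement $V^\perp$ contains the nonzero vector $c^0=(1,1,0,\dots,0)^T-\frac34e$. Choose an orthonormal basis of $V^\perp$.

The *core* $(A',B')$ has $K$ columns and the following $m'\le3K$ rows.

| | Row of $A'$ | Row of $B'$ | Row of $B'-(1-\epsilon)A'$ |
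|---|---|---|---|
| For each $(k,a)$ | $e-\eta g_{ka}$ | $e-\eta g_{ka}+\eta\bar g_{ka}$ | $\epsilon e-\eta(\epsilon g_{ka}-\bar g_{ka})$ |
| For each basis vector $w$ and each sign | $e$ | $e\pm w$ | $\epsilon e\pm w$ |

The core belongs to $\mathcal M(\eta)$.

**Lemma 4.** *Let $0<\eta\le1/2$ and $i\in J$, and let $v$ be in the unit simplex of $R^K$.*

*(i) We have $(B'-\gamma_iA')v^i=\epsilon_ie$, and some entry of $(B'-\gamma_iA')v$ is at most $\epsilon_i$.*

*(ii) Suppose that $(B'-\gamma_iA')v\ge(1-\delta)\epsilon_ie$ with $\delta\ge0$. If $i$ is odd, then*

$$v_1\ge\frac34-\frac{3^{d+1}K^2\delta}{\eta h}.$$

*If $i$ is even, the same bound holds for $v_2$.*

**Proof.** The equality in (i) follows from (9) and $w^Tv^i=0$. The second assertion holds because two of the entries are $\epsilon_i\pm w^Tv$.

For (ii), the two kinds of rows give

$$(\epsilon_ig_{ka}-\bar g_{ka})^Tv\le\delta\epsilon_i/\eta,\qquad |w^Tv|\le\delta\epsilon_i. \tag{10}$$

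Expanding in the orthonormal basis, we get

$$|c^Tv|\le\sqrt K\,\|c\|_2\,\delta\epsilon_i\le K\|c\|_\infty\delta\epsilon_i\qquad\text{for all }c\in V^\perp. \tag{11}$$

Let $i$ be odd; the even case is symmetric. Put

$$\psi=4K\sum_k3^{k-1}(\epsilon_ig_{k,i_k}-\bar g_{k,i_k}).$$

By (9), $\psi^Tv^j$ is the left side of (5). By (10), $\psi^Tv\le2\cdot3^dK\delta\epsilon_i/\eta$.

Let $\pi\ge0$ have the entry $8h\epsilon_i/9$ at coordinate $2$, the entry $4Kp_{i\nu}$ at the coordinate of $f_\nu$, and zeros elsewhere. Then $\pi^Tv^j$ is the right side of (5). Hence $\pi-\psi\in V^\perp$.

The vectors $\pi$, $g_{k,i_k}$ and $\bar g_{k,i_k}$ have pairwise disjoint supports, so $\|\pi-\psi\|_\infty\le2\cdot3^dK$. By (11) and $1/K+\eta\le1$,

$$\frac{8h}9\epsilon_iv_2\le\pi^Tv\le2\cdot3^dK\delta\epsilon_i\Big(\frac1\eta+K\Big)\le\frac{2\cdot3^dK^2\delta\epsilon_i}\eta.$$

Thus $v_2\le\frac94\cdot3^dK^2\delta/(\eta h)$. Applying (11) to $c^0$ gives $v_1+v_2\ge\frac34-K\delta/16$. Subtracting the bound on $v_2$ proves (ii). $\square$

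## 4 A Model with Oscillating Centers

Let $(\tilde A,\tilde B)\in\mathcal M(\eta)$ have the dimensions of the core. It will be a rounded copy of $(A',B')$. For $m\ge m'$ and $n>K$, define the $m\times n$ model

$$A=\begin{pmatrix}\tilde A&E\\E&E\end{pmatrix},\qquad B=\begin{pmatrix}\tilde B&0\\E&2E\end{pmatrix}, \tag{12}$$

where each $E$ is an all-ones block of the appropriate size. This model is in $\mathcal M(\eta)$.

Let $u(y)=\sum_{l>K}y_l$ be the total intensity of the added processes. These processes are identical, so redistributing $u(y)$ among them preserves feasibility. At level $\gamma=1-\epsilon$, every added good has slack $u(y)+\epsilon$. We show that central points nearly maximize $u$.

**Lemma 5.** *In the model (12), let $N\ge8K$ and $0<\gamma<\min(1,\gamma^*)$. Put $\epsilon=1-\gamma$, and let $u^*$ be the maximum of $u$ on $\Gamma(\gamma)$. Then every $D$-central point $y$ at level $\gamma$ satisfies*

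$$u(y)+\epsilon\ge(1-\alpha)(u^*+\epsilon),\qquad\text{where }\alpha:=\frac{10KD\log N}N.$$

**Proof.** Write $u=u(y)$ and $\rho=(u+\epsilon)/(u^*+\epsilon)$. Since $u\le u^*$, we have $u\le\rho u^*$. Let $\kappa=m'+K\le4K\le N/2$ be the number of goods and processes of the core. Let $y^\circ\in\Gamma(\gamma)$ attain $u^*$, with equal intensities for the added processes.

Suppose (C1) holds, and compare $y$ with $y'=y/N+(1-1/N)y^\circ$. Each of the $\kappa$ core terms of the potential falls by at most $\log N$. The term of each added good changes by at least $\log((1-1/N)/\rho)$. The same is true on average for the added processes, by the arithmetic-geometric mean inequality and $u\le\rho u^*$. Hence

$$D\ge\phi(\gamma,y')-\phi(\gamma,y)\ge-\kappa\log N+(N-\kappa)\log\frac{1-1/N}\rho.$$

It follows that

$$\rho\ge\Big(1-\frac1N\Big)\exp\Big(-\frac{2(D+\kappa\log N)}N\Big)\ge1-\frac{1+2D+8K\log N}N\ge1-\alpha.$$

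Suppose (C2) holds. By (2), every $y'\in\Gamma(\gamma)$ with slack $s'$ satisfies $x^Ts'+z^Ty'=N$. Also by (2), the added processes share a common value $z_l=\zeta$. Let $\xi$ be the sum of $x$ over the added goods. Applying the identity first to $y$ and then to $y^\circ$, we find

$$N-\kappa D\le\zeta u+\xi(u+\epsilon)\le\rho\big(\zeta u^*+\xi(u^*+\epsilon)\big)\le\rho N.$$

So $\rho\ge1-4KD/N\ge1-\alpha$.

Suppose (C3) holds. For each $l>K$, some $y'\in\Gamma(\gamma)$ has $y'_l=u^*$. Nonnegativity of the $l$th coordinate in (C3) gives $y_l\ge u^*/(n+D+1)$. Since $n\ge N/2$,

$$\rho\ge\frac u{u^*}\ge\frac{n-K}{n+D+1}\ge1-\frac{2(K+D+1)}N\ge1-\alpha.\qquad\square$$

We can now prove the main result.

**Theorem 6.** *Let $m,n$ and $t\ge10$ be positive integers, and let $0<\eta\le1/2$ and $D\ge1$. Put $\omega=\exp(15\sqrt{\log(Nt)})$, and assume that*

$$\min(m,n)\ge\omega\qquad\text{and}\qquad\eta N\ge D\omega.$$

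*Then there are a rational $m\times n$ model in $\mathcal M(\eta)$, of data length $L=O(mn+\omega t)$, and levels*

$$0<\gamma_0<\dots<\gamma_{M-1}\le\gamma^*-2^{-t},\qquad M\ge\frac{\eta Nt}{D\omega},$$

*such that every $D$-central point at level $\gamma_i$ has $y_1>2/3$ if $i$ is odd and $y_2>2/3$ if $i$ is even.*

**Proof.** *Parameters.* Put

$$\lambda=\sqrt{\log(Nt)},\qquad q=2\lceil\exp\lambda\rceil,\qquad R=\eta Nt/D.$$

Since $Nt\ge\omega$, we have $\lambda\ge15$. Consequently

$$q>10^6,\qquad q\ge3\lambda^2\ge\log N,\qquad q^{14}\le\omega.$$

Let $d$ be the largest integer with $(6q)^d\le R/q^{11}$. From $\omega t\le R\le Nt$ we get $1\le d\le\lambda$. Hence $6^{d+1}\le q^2$ and $K\le3\lambda^2q^2\le q^3$. In particular, $m\ge3K$, $n>K$ and $N\ge8K$. The number $\alpha$ of Lemma 5 satisfies $1/N\le\alpha\le10q^4/\omega<1/3$.

By the maximality of $d$,

$$M=q^d>\frac R{q^{12}\,6^{d+1}}\ge\frac R\omega\ge t.$$

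We may therefore take $h=t/(4(2q)^d)\le1$. By (4) and $t\ge10$,

$$\tfrac1{16}\ge\epsilon_i\ge\tfrac1{16}\exp(-t/4)\ge4\cdot2^{-t}\qquad\text{for all }i\in J. \tag{13}$$

*The model.* Round the entries of the core to multiples of $2^{-t}/N$, those of $A'$ toward $1$ and those of $B'$ upward. The result $(\tilde A,\tilde B)$ lies in $\mathcal M(\eta)$. Use it in (12). The data length is $O(mn+K^2(t+\log N))=O(mn+\omega t)$.

Fix $i$ and write $\epsilon=\epsilon_i$. By (13), rounding changes each entry of $B'-\gamma_iA'$ by at most $\epsilon/N$. By Lemma 4(i), every good has slack at least $(1-1/N)\epsilon\ge2\cdot2^{-t}$ at the point $(v^i,0)$ and level $\gamma_i$. The entries of $A$ are at most $3/2$, so this point is still feasible at level $\gamma_i+2^{-t}$. Hence $\gamma_i\le\gamma^*-2^{-t}$.

*Feasible points.* Every $y\in\Gamma(\gamma_i)$ has $u=u(y)<1$, because $\gamma_i>0$. Write its first $K$ coordinates as $(1-u)v$, with $v$ in the unit simplex. The added goods always have positive slack, so feasibility is equivalent to

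$$(\tilde B-\gamma_i\tilde A)v\ge\frac{(1-\epsilon)u}{1-u}\,e. \tag{14}$$

This holds for $v=v^i$ and $u=(1-1/N)\epsilon$. Therefore $u^*\ge(1-\alpha)\epsilon$.

On the other hand, Lemma 4(i) shows that some entry on the left of (14) is at most $(1+1/N)\epsilon$. Since $\epsilon\le1/16$, every feasible point has $u/(1-u)\le1/14$, that is,

$$1-u\ge14/15. \tag{15}$$

*Central points.* Let $y$ be $D$-central at level $\gamma_i$. Lemma 5 gives $u+\epsilon\ge(1-\alpha)(2-\alpha)\epsilon$, so $u\ge(1-3\alpha)\epsilon$. Hence

$$\frac{(1-\epsilon)u}{1-u}\ge\frac{(1-\epsilon)(1-3\alpha)\epsilon}{1-\epsilon+3\alpha\epsilon}\ge\frac{1-3\alpha}{1+3\alpha}\,\epsilon\ge(1-6\alpha)\epsilon.$$

Undoing the rounding in (14), we obtain $(B'-\gamma_iA')v\ge(1-7\alpha)\epsilon e$. Apply Lemma 4(ii) with $\delta=7\alpha$. Its error term is

$$\frac{3^{d+1}K^2\cdot7\alpha}{\eta h}=\frac{840\,K^3(6q)^d\log N}R\le\frac{840}q<0.01.$$

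So $v_1\ge0.74$ if $i$ is odd, and $v_2\ge0.74$ if $i$ is even. By (15), the corresponding coordinate of $y$ is at least $0.74\cdot14/15>2/3$. $\square$

An *arc of degree $r$* is a piece of a trajectory on which $y(\tau)$ is a vector of polynomials of degree at most $r$, possibly divided by a common positive denominator. No form is prescribed for $\gamma(\tau)$.

**Corollary 7.** *Under the assumptions of Theorem 6, every $D$-central trajectory of its model that consists of arcs of degree $r$ has at least*

$$\frac{\eta Nt}{(r+1)D\omega}$$

*arcs. Along any $D$-central trajectory, the Euclidean length of $y$ is at least $(M-1)/3$.*

**Proof.** Let $\tau_i$ be the first time at which the trajectory reaches level $\gamma_i$. Then $\tau_0<\dots<\tau_{M-1}$, and the signs of $y_1-y_2$ at these times alternate. On an arc of degree $r$ this function changes sign at most $r$ times, so the arc contains at most $r+1$ of the $\tau_i$. Also, $y_1$ changes by more than $1/3$ between consecutive $\tau_i$. $\square$

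For $t\le N^{O(1)}$ we have $\omega=N^{o(1)}$. With $\eta=1/2$, $r=1$ and $D\le N^{1-c}$, Corollary 7 then matches Proposition 2 up to a factor $N^{o(1)}$.

To compare with (1), fix $D$ and $r$, and take $\eta=1/2$, $t=N$ and $m=\lceil\omega\rceil$, with $N$ large. Then $L+\min(m,n)t=N^{1+o(1)}$, so (1) is $N^{2+o(1)}$. Corollary 7 requires $N^{2-o(1)}$ arcs. Hence, for every $c>0$, no method that traces a $D$-central trajectory with boundedly many arcs of degree $r$ per iteration has an iteration bound $O(N^{1-c}(L+\min(m,n)t))$.

## 5 Length of the Path of Centers

We now locate the transition from the square-root behavior to the linear one. Let $(y,s,x,z)$ be the center at level $\gamma$, and let a dot denote differentiation in $\gamma$. The length of the path in the metric of the barrier (see Nesterov and Todd [13]) is

$$\ell=\int_0^{\bar\gamma}\beta\,d\gamma,\qquad\text{where }\beta^2=\sum_i(\dot s_i/s_i)^2+\sum_j(\dot y_j/y_j)^2.$$

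**Lemma 8.** *Every model in $\mathcal M(\eta)$ has $\ell=O\big(\eta Nt+\sqrt{Nt(t+\log N)}\big)$.*

**Proof.** Let $W=x^TAy$. By (3) and Lemma 1, $\Pi:=\int_0^{\bar\gamma}W\,d\gamma=O(Nt)$. Differentiating the slack equation and (2) gives

$$\dot s=(B-\gamma A)\dot y-Ay,\qquad\dot z=-(B-\gamma A)^T\dot x+A^Tx.$$

Since $x_is_i=z_jy_j=1$,

$$\beta^2=-\dot x^T\dot s-\dot z^T\dot y=\dot x^TAy-x^TA\dot y=\dot W-2x^TA\dot y.$$

We have $e^T\dot y=0$ and $\|\dot y\|_1=\sum_jy_j|\dot y_j/y_j|\le\beta$. So every entry of $A\dot y=(A-E)\dot y$ is at most $\eta\beta$ in absolute value. Also $e^Tx\le2W$. Therefore

$$\beta^2\le\dot W+4\eta W\beta. \tag{16}$$

At level $0$, $W=\sum_i(Ay)_i/(By)_i\ge1/4$. At level $\bar\gamma$, multiplying (2) by $y^*\in\Gamma(\gamma^*)$ gives $N\ge2^{-t}x^TAy^*\ge2^{-t}W/3$. Thus

$$\log\big(W(\bar\gamma)/W(0)\big)\le\Lambda:=\log(12N2^t).$$

By the Cauchy–Schwarz inequality and (16),

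$$\ell^2\le\Pi\int_0^{\bar\gamma}\frac{\beta^2}W\,d\gamma\le\Pi(\Lambda+4\eta\ell).$$

Hence $\ell\le4\eta\Pi+\sqrt{\Pi\Lambda}$. $\square$

**Theorem 9.** *Let $\ell(N,t,\eta)$ be the supremum of $\ell$ over the models in $\mathcal M(\eta)$ with $m+n=N$ and $\gamma^*>2^{-t}$. Fix $c>0$. As $N\to\infty$, uniformly for integers $10\le t\le N^c$ and for $0\le\eta\le1/2$,*

$$N^{-o(1)}(\sqrt N+\eta N)\,t\ \le\ \ell(N,t,\eta)\ \le\ O\big((\sqrt{N\log N}+\eta N)\,t\big).$$

**Proof.** The upper bound follows from Lemma 8.

If $\eta\ge N^{-1/2}$ and $N$ is large, Theorem 6 applies with $D=1$ and $m=\lfloor N/2\rfloor$. Since $\beta\ge\|\dot y\|_2$, Corollary 7 gives $\ell\ge(M-1)/3\ge N^{-o(1)}\eta Nt$.

If $\eta<N^{-1/2}$, take $m=1$, $A=e^T$ and $B=(1,0,\dots,0)$, so that $\gamma^*=1$. The last $n-1$ coordinates of the center are equal. They fall from $1/(n+1)$ at level $0$ to at most $2^{-t}/(n-1)$ at level $\bar\gamma$. Hence $\ell=\Omega(\sqrt N\,t)$. $\square$

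## 6 Further Remarks

The lower bound concerns methods that follow the centers. Other methods can be faster on the same data. In $\mathcal M(1/2)$, the value of the matrix game $B-\gamma A$ has the sign of $\gamma^*-\gamma$ and absolute value at least $|\gamma^*-\gamma|/2$. Bisection therefore needs $O(t)$ game values to accuracy of order $2^{-t}$. By standard linear programming methods, these cost $O(\sqrt N\,t(t+\log N))$ Newton steps in total. For $10\le t\le N^{o(1)}$ and $\eta=1/2$, Ye's algorithm thus takes $N^{1/2-o(1)}$ times as many Newton steps as bisection on our example.

The restriction on the neighborhood is used in Lemma 5. Conditions (C1)–(C3) with small $D$ do not cover the one-sided neighborhood that bounds the complementarity products only from below. Nor do they cover weighted centers that put a constant fraction of the total weight on a few inequalities. We make no claim about such methods.

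Finally, Theorem 6 is asymptotic. We have not optimized its constants, and its assumptions require $N$ to be extremely large. We do not know whether $\omega$ can be replaced by a power of $\log(Nt)$. Our comparison with (1) also uses $\min(m,n)=N^{o(1)}$. It settles the exponent of the leading factor $N$, but does not decide whether the factor $\min(m,n)$ in front of $t$ is needed.
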